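\documentclass[letter]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{framed}

\newcommand{\e}{\boldsymbol{e}_3}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bI}{\mathbb{I}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Swinging up a chain of spherical pendulums on a quadrotor from every initial state by smooth, unsaturated feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadrotor carries a payload on top of a chain of $n$ spherical pendulums. The chain consists of point masses and massless rods with ideal joints, the lowest at the centre of mass of the vehicle. We construct a smooth memoryless feedback under which the chain swings up and the payload converges exponentially to a reference path from \emph{every} initial state. The total thrust is strictly positive, and no upper bound is imposed on the inputs. The reference must have bounded derivatives of order two and higher, and its downward acceleration must stay below $g$ by a margin. For disturbance accelerations with a given bound below that margin, the tracking error has a finite $L^2$ gain and a linear asymptotic gain, again with no exceptional initial states. The saddles that topology forces on a smooth design are still present, so convergence is not uniform. However, every saddle performs the task exactly and differs from the desired motion only in the heading of the vehicle.
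\end{abstract}

\section{Introduction}

A pendulum balanced on a quadrotor is the basic example of a payload carried above an aerial vehicle. Hehn and D'Andrea \cite{hehn} introduced this system and controlled it by linearization. Nayak, Banavar and Maithripala \cite{nbm} proposed to swing the pendulum up by geometric backstepping, with the thrust axis $z$ as a virtual control for the pendulum direction $y$. Their theorem asserts that $y$ and $z$ become vertical and places no restriction on the initial state. They leave the position unregulated, and name disturbances and the lack of an exponential estimate as open difficulties. Adaptive backstepping has since given trajectory tracking with one pendulum \cite{yang}, and almost global tracking under constant disturbances for a rocket-like variant \cite{santos}. For suspended loads there are almost global results with one link \cite{slk}, while chains have been controlled through linearization \cite{goodarzi}, \cite{kotaru}.

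Convergence from every initial state is not usually expected of a smooth law, and the law of \cite{nbm} does not achieve it (Section IV). Global asymptotic stability is topologically impossible \cite{bb}, so one normally accepts an exceptional set of measure zero \cite{kod}. The cost is not confined to that set. Near an unwanted equilibrium a large error persists for an arbitrarily long time, and small perturbations can hold the state near the boundary of the basin \cite{mt}. Hybrid controllers, such as those of \cite{casau} and \cite{martins} for a quadrotor without a pendulum, are designed to avoid this.

In this article we show that the conclusion sought in \cite{nbm} can be reached by a smooth memoryless law, with position tracking, disturbances and any number of links. Topology forces saddles to exist, but leaves much freedom in where they lie. The task involves the attitude only through $z$, so the heading is free. We place every saddle on the desired motion, each at its own heading.

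Giving up Lyapunov stability of a target in exchange for global convergence is an old idea. Continuous quaternion feedback does this, since both of its equilibria represent the desired attitude \cite{wen}, \cite{bb}. Belabbas and Ko \cite{belabbas} study dynamic feedback on twisted bundles. Willebeek-LeMair and Woolsey \cite{woolsey} accept unwinding to obtain practical tracking by smooth feedback with a unidirectional actuator. To our knowledge, no such result covers passive links. Two difficulties arise here. The heading is not a global coordinate, because the bundle $SO(3)\to S^2$ is nontrivial. Moreover, this one circle has to serve for $n+1$ spheres, $n$ of which are unactuated.

For the ideal model of Section II, with positive unsaturated thrust, unconstrained moment and references as in Assumption \ref{as:ref}, the contributions are the following.
\begin{enumerate}
\item Exponential tracking from every initial state, with finite gains for disturbances below an explicit size (Theorem \ref{th:main}). The feedback can agree with a conventional backstepping law on any compact subset of the domain of that law.
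\item A backstepping lemma for virtual controls on $S^2$ which creates no unwanted limit and can be iterated (Lemma \ref{lem:dir}).
\item A lifting theorem: every smooth nonvanishing force feedback with a suitable Morse Lyapunov function can be implemented by a quadrotor without adding limit points to the original state (Theorem \ref{th:lift}).
\item A proof that the Lyapunov function constructed for the chain has as few critical points as a proper Morse function can have (Proposition \ref{pr:zero}).
\end{enumerate}

Section II gives the notation and the model. Section III contains the design and the proofs. Section IV returns to the example of \cite{nbm}, and Section V concludes.

\section{Notation and Dynamic Modelling}

\subsection{Notation}

\begin{itemize}
\item $\e$, $g$: the upward unit vector and the gravitational acceleration.
\item $m_j>0$, $p_j$ for $0\le j\le n$: the masses and their positions. Mass $0$ is the payload, mass $n\ge1$ is the quadrotor.
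\item $l_j>0$, $y_j\in S^2$, $T_j$ for $1\le j\le n$: the length, direction and compression of rod $j$, with $p_{j-1}-p_j=l_jy_j$.
\item $R\in SO(3)$, $\omega$, $\bI$: the attitude, body angular velocity and inertia of the quadrotor. The thrust axis is $z=R\e$.
\item $f$, $\mu$: the total thrust and the moment.
\item $r(t)$: the reference path of the payload.
\item $\Gamma(u,v)$ for $u,v\in S^2$, $u\ne-v$: the rotation of least angle taking $u$ to $v$.
\item $\hat uv=u\times v$, and $\nabla_{\dot y}\dot y=\ddot y+|\dot y|^2y$.
\end{itemize}
We also put $y_0=\e$, $T_0=0$, $y_{n+1}=z$ and $T_{n+1}=f$.

\subsection{Dynamic Model}

The joints are frictionless and have unlimited range, and collisions are ignored. The equations of motion are
\begin{framed}
\vspace{-2ex}
\begin{gather}
m_j(\ddot p_j+g\e-d_j)=T_{j+1}y_{j+1}-T_jy_j,\label{eq:chain}\\
\dot R=R\hat\omega,\quad \bI(\dot\omega-d_\omega)+\omega\times\bI\omega=\mu.\label{eq:att}
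\end{gather}
\end{framed}
Here $T_1,\dots,T_n$ have the values that the rod constraints give in the absence of disturbances. The terms $d_j$ and $d_\omega$ are the additional accelerations caused by disturbing forces and moments, so $(d_{j-1}-d_j)\cdot y_j=0$. They are measurable in time, and $|d|$ denotes the largest of their norms. For $n=1$ and $d=0$ we recover the pendulum equation $\nabla_{\dot y}\dot y=\frac{f}{m_1l_1}\hat y^2z$ of \cite{nbm}.

For $0\le j\le n+1$ let
\[
x_j=(p_0-r,\ \dot p_0-\dot r,\ y_1,\dot y_1,\dots,y_j,\dot y_j),
\]
a point of $X_j=\bR^6\times(TS^2)^j$. For $j\le n$, the masses $0,\dots,j$ feel the rest of the system only through the force $F=T_{j+1}y_{j+1}$. Write $\alpha_j(F)=\ddot p_j+g\e-d_j$, suppressing the dependence on $x_j$.

\begin{lemma}\label{lem:rod}
The map $\alpha_j$ is affine, with positive definite linear part $A_j$. Let $j<n$, $y=y_{j+1}$ and $T=T_{j+1}$. The force $F^+$ that drives the masses $0,\dots,j+1$ is an invertible affine function of $T$ and the undisturbed value of $\nabla_{\dot y}\dot y$. If $T>0$ and $y\cdot\alpha_j(Ty)>0$, then
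\[
F^+\cdot y>0,\qquad F^+\cdot\alpha_{j+1}(F^+)>0 .
\]
\end{lemma}

\proof
We have $A_0=I/m_0$. With $m=m_{j+1}$ and $l=l_{j+1}$,
\begin{align*}
\alpha_{j+1}&=\alpha_j(Ty)+l|\dot y|^2y-l\nabla_{\dot y}\dot y,\\
F^+&=Ty+m\alpha_{j+1}.
\end{align*}
The component of $F^+$ along $y$ determines $T$, and the other components then determine $\nabla_{\dot y}\dot y$. Solving gives
\[
A_{j+1}=\frac1m\Big(I-\frac{yy^\top}{1+m\,y^\top A_jy}\Big)>0 .
\]
Under the last hypothesis $y\cdot\alpha_{j+1}>0$. Take the inner product of the formula for $F^+$ with $y$ and with $\alpha_{j+1}$.
\endproof

\section{Control Strategy}

\begin{assumption}\label{as:in}
The parameters are known and the state is measured. Every $f>0$ and every $\mu\in\bR^3$ may be applied.
\end{assumption}

\begin{assumption}\label{as:ref}
Constants $0<g_0\le g$ and $M_k>0$ are given. The reference is smooth and satisfies $|r^{(k)}|\le M_k$ for $k\ge2$ and $g+\ddot r\cdot\e\ge g_0$.
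\end{assumption}

The reference determines the motion of the whole chain, by the flatness recursion used in \cite{kotaru}. Put $F_0^*=m_0(\ddot r+g\e)$. Given $F_j^*$, put $y_{j+1}^*=F_j^*/|F_j^*|$, and for $j<n$ obtain $F_{j+1}^*$ from Lemma \ref{lem:rod} with $T=|F_j^*|$. That lemma shows inductively that $F_j^*\cdot y_j^*>0$, so the recursion never fails. It defines reference states $x_j^*$. The objective is to drive
\[
E=|x_{n+1}-x_{n+1}^*|
\]
to zero. For constant $r$, the condition $E=0$ says that the payload rests at $r$, every rod is upright and at rest, and the thrust axis is vertical and at rest.

Throughout, the data may depend smoothly on a finite list $\rho=(\ddot r,\dots,r^{(k)})$, which ranges over the compact convex set given by Assumption \ref{as:ref}. Neighbourhoods, compactness and properness refer to the state and $\rho$ jointly. Time derivatives include the motion of $\rho$ and lengthen the list by one. This happens finitely many times, and we usually omit $\rho$.

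\subsection{Control with navigation functions}

Consider a smooth system with state $\xi$, affine in an unconstrained input and in $d$. Its state manifold is embedded in a Euclidean space. Fix $\delta\ge0$. The following notion adapts that of \cite{kod}.

\begin{definition}\label{def:nav}
A \emph{navigation function} is a smooth proper function $V\ge0$ with three properties.
\begin{itemize}
\item[(N1)] Its critical points in $\xi$ are nondegenerate and form finitely many disjoint smooth families $\xi_i(\rho)$, with constant values $c_i$.
\item[(N2)] Near each $\xi_i$ there is a smooth feedback under which, for $d=0$, the velocity at $\xi_i$ is $\dot\xi_i$ and $\dot V\le-k|\xi-\xi_i|^2$, with $k>0$.
\item[(N3)] At each noncritical point some input gives $\dot V<0$ for $d=0$. At each point outside some compact set, some input gives $\dot V<0$ for all $|d|\le\delta$.
\end{itemize}
A smooth feedback that realizes (N2) and (N3) is called \emph{adapted}.
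\end{definition}

The first lemma is Artstein's patching argument \cite{artstein}. The second is ordinary backstepping, except that the added term may have a maximum.

\begin{lemma}\label{lem:glue}
Every navigation function has an adapted feedback. If a feedback defined near a compact set realizes (N2) and the first part of (N3) there, the adapted feedback may be taken equal to it near that set.
\end{lemma}

\proof
The inequalities in (N3) are open in the state and convex in the input. Patch local choices by a partition of unity, using only the prescribed feedbacks near the compact set and near the critical points. The exceptional compact set in (N3) may be enlarged.
\endproof

\begin{lemma}\label{lem:back}
Let a system have state $(\xi,\eta)$, ranging over a neighbourhood of $\{\eta=0\}$, and inputs $u$ and $\dot\eta$, the latter up to an additive disturbance. Suppose that $\dot\xi$ does not involve $\dot\eta$, and that $V$ is a navigation function for the system obtained by setting $\eta=0$. Let
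\[
W=V(\xi)+h(\xi,\eta),\qquad h\ge0,
\]
where $h(\xi,0)$ is constant, $\partial_\eta h$ vanishes exactly at $\eta=0$, and $\pm\partial_\eta^2h>0$ there. Then $W$ satisfies (N1)--(N3), with critical points $(\xi_i,0)$. In (N2) one may take $\dot\eta=\mp\kappa\eta$ with $\kappa$ large.
\end{lemma}

\proof
Where $\eta\ne0$, the input $\dot\eta$ makes $\dot W$ as negative as we wish. Where $\eta=0$, all first derivatives of $h$ vanish, so $\dot W=\dot V$. The Hessian at $(\xi_i,0)$ is block diagonal. This proves (N1) and (N3). Near $(\xi_i,0)$ use the local feedback of $V$ for $u$. The derivatives of $h$ in $\xi$ and $\rho$ are $O(|\eta|^2)$, so
\[
\dot W\le-k|\xi-\xi_i|^2+C|\xi-\xi_i||\eta|+(C-k\kappa)|\eta|^2 ,
\]
with $k,C>0$ independent of $\kappa$. A large $\kappa$ gives (N2).
\endproof

The next lemma is a time-varying, quantitative form of input-to-state stability with several invariant sets \cite{ae}. Let $D=\min_i|\xi-\xi_i|$.

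\begin{lemma}\label{lem:loop}
Under an adapted feedback there are $\lambda,\gamma>0$, and for each compact set $K$ a constant $C_K$, such that solutions starting in $K$ have the following properties.
\begin{itemize}
\item[(a)] If $d=0$, then $|\xi-\xi_i|=O(e^{-\lambda t})$ for some $i$. For $0<\varepsilon\le\frac12$, the total time with $D\ge\varepsilon$ is at most $C_K\log(1/\varepsilon)$.
\item[(b)] If $|d|\le\delta$, the solution exists for all $t\ge0$, $D\le C_K$, and
\begin{gather*}
\textstyle\int_0^tD^2\le C_K+\gamma^2\int_0^t|d|^2,\\
\limsup D\le\gamma\limsup|d| .
\end{gather*}
\item[(c)] If any perturbation $\tilde d$ with $|\tilde d|\le1/C_K$ is added to the vector field, (b) holds with $|d|+|\tilde d|$ on the right-hand sides.
\item[(d)] If $d=0$, then for almost every initial state the limit $\xi_i$ is a local minimum of $V$.
\end{itemize}
\end{lemma}

\proof
On each sublevel set of $V$, compactness and (N1)--(N3) give constants $k,C>0$ with
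\begin{equation}\label{eq:est}
\begin{gathered}
\dot V\le-kD^2+CD|d|,\quad|\dot D|\le C(D+|d|),\\
|V-c_i|\le CD^2
\end{gathered}
\end{equation}
almost everywhere, where $\xi_i$ is a nearest critical point. Choose $\bar c$ so that $\{V<\bar c\}$ contains the critical points and the exceptional set of (N3). On each shell $\{\bar c\le V\le c\}$, the derivative $\dot V$ is uniformly negative for $|d|\le\delta$. Solutions from $K$ therefore stay in a compact set, enter $\{V\le\bar c\}$ within a bounded time, and remain there. In that set the constants in \eqref{eq:est} do not depend on $K$. Integrating $\dot V\le-\frac k2D^2+\frac{C^2}{2k}|d|^2$ gives the integral bound.

Suppose that eventually $|d|\le\varepsilon$, and put $C_1=\max(1,2C/k)$. Wherever $D\ge C_1\varepsilon$,
\begin{equation}\label{eq:var}
\dot V\le-\tfrac k2D^2\le-k'\big|\tfrac{\mathrm d}{\mathrm dt}D^2\big|,\qquad k'=\tfrac{k}{8C}.
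\end{equation}
Hence each maximal time interval on which $D>C_1\varepsilon$ is finite. Call it long if $D$ reaches $\gamma\varepsilon$ on it, where $\gamma$ satisfies $k'(\gamma^2-C_1^2)>2CC_1^2$. If a long interval begins at distance $C_1\varepsilon$ from $\xi_i$ and ends at that distance from $\xi_j$, then \eqref{eq:est} and \eqref{eq:var} give $c_j<c_i$. For small $\varepsilon$, the nearest critical point cannot change while $D<\gamma\varepsilon$. Thus there are finitely many long intervals, and $\limsup D\le\gamma\varepsilon$. Since $D$ is bounded on $\{V\le\bar c\}$, a larger $\gamma$ covers all other $\varepsilon$. This proves (b). A small $\tilde d$ preserves the shell inequality and enters \eqref{eq:est} as $d$ does, which proves (c).

Let $d=0$. By (b) the solution converges to one $\xi_i$, and $V$ decreases to $c_i$. By \eqref{eq:est}, $V-c_i$ eventually decays at the rate $k/C$. By \eqref{eq:var}, which now holds for all $D$, we have $k'D^2\le V-c_i$. Further, while $D\ge\varepsilon$,
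\[
-\dot V\ge k\max\big(\varepsilon^2,\ \min\nolimits_i|V-c_i|/C\big).
\]
The reciprocal of the right-hand side has integral $O(\log(1/\varepsilon))$ over a bounded range of $V$. This proves (a).

For (d), take coordinates centred at $\xi_i(\rho)$, and let $q_t$ be the quadratic part of $V$. By (N2), the derivative of $q_t$ along the linearized flow is uniformly negative definite. So $q_t(\Delta)$ decreases along the difference $\Delta$ of any two solutions in a small closed ball. If both stay in the ball after an integer time $t_0$, then $\Delta\to0$, and hence $q_{t_0}(\Delta(t_0))\ge0$. If $\xi_i$ is not a minimum, $q_{t_0}$ has a negative direction. The closed set of such states at time $t_0$ meets each line in that direction at most once, so it is null. Pull these sets back to time zero and take their union.
\endproof

\subsection{Approach to controller design}

We work from the payload down to the vehicle. The direction of each rod is a virtual control for the masses above it.
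\begin{itemize}
\item \emph{The unwanted direction.} An error function on $S^2$ has a maximum, usually opposite to the desired direction. We move it so close to the minimum, wherever this matters, that both directions steer the masses above.
\item \emph{The heading.} At a given state, two distinct directions cannot both produce the reference force. We arrange that they produce it at different headings. The heading remains available for the next rod.
\item \emph{The compression.} By Lemma \ref{lem:rod}, a rod in sufficient compression requires a nonzero force below it. The next desired direction is therefore always defined.
\end{itemize}

A \emph{stage} consists of the following smooth data: a system on a manifold $X$, driven by a force $F\in\bR^3$ and affinely by $d$; an axis $\nu:X\to S^2$; a frame $B:X^\circ\to SO(3)$ with $B\e=\nu$ on an open set $X^\circ$; and an open set of \emph{allowed} forces in $X\times(\bR^3\setminus\{0\})$ that meets each ray $\{x\}\times\{Ty:T>0\}$ in a nonempty interval.

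For stage $j$ of the chain, $0\le j\le n$, take $X=X_j$, $\nu=y_j$ and
\begin{gather*}
X_j^\circ=\{y_i\ne-y_{i-1}\text{ for }1\le i\le j\},\\
B=\Gamma(y_{j-1},y_j)\cdots\Gamma(y_0,y_1).
\end{gather*}
A force is allowed if $F\cdot\alpha_j(F)>0$. The ray condition holds because $A_j>0$.

Each stage has a circle bundle
\[
P=\{(x,Q)\in X\times SO(3):Q\e=\nu(x)\}.
\]
We treat the yaw rate, that is, the rate of rotation of $Q$ about $\nu$, as a free input. Over $X^\circ$ the \emph{heading} $\psi$ is defined by $Q=B\exp(\psi\hat{\boldsymbol e}_3)$, and we put $\tau=\tan(\psi/2)$. The vector field $\partial_\psi$ is defined on all of $P$.

On $Y=X\times SO(3)$ put
\[
y=Q\e,\quad q=Q^\top\nu,\quad\zeta=\frac{q_1+\mathrm iq_2}{1+q_3}\in\bC\cup\{\infty\}.
\]
Where $\zeta\ne\infty$, let $\xi=(x,\Gamma(y,\nu)Q)\in P$. Since $\Gamma(y,\nu)Q=Q\,\Gamma(\e,q)$, the pair $(\xi,\zeta)$ is a diffeomorphism onto $P\times\bC$. For fixed $\xi$, the number $\zeta$ is a coordinate for $y\ne-\nu$, and $|\zeta|<1$ exactly when $y\cdot\nu>0$. We give a point of $Y$ the heading of $\xi$. For the chain this agrees with the heading of the next stage. Note that $e^{\mathrm i\psi}\zeta$ depends only on $(x,y)$.

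\medskip\noindent\emph{The nominal law.}
We first fix a conventional backstepping law. Let $0\le\delta<g_0$, and choose $0<\epsilon\le1$ with $2\epsilon+\delta<g_0$. Write $x_0=(p,v)$, $\langle p\rangle=\sqrt{1+|p|^2}$ and $\sigma(p)=p/\langle p\rangle$. Put
\begin{gather*}
H=\tfrac12|v|^2+\epsilon(\langle p\rangle-1),\\
\bar V_0=H+H^2+\tfrac\epsilon3\,\sigma(p)\cdot v .
\end{gather*}
Since $|\sigma(p)|^2\le2(\langle p\rangle-1)$, we have $\bar V_0\ge\frac23H$. Along $\dot v=-\epsilon\sigma(p)-\epsilon\sigma(v)$ we have $\dot H=-\epsilon|v|^2/\langle v\rangle$. As $1+2H\ge\langle v\rangle$, it follows that
\[
\tfrac{\mathrm d}{\mathrm dt}\bar V_0\le-\tfrac\epsilon2|v|^2-\tfrac{\epsilon^2}6|\sigma(p)|^2 .
\]
Define
\begin{align*}
\bar F_0/m_0={}&\ddot r+g\e-\epsilon\sigma(p)-\epsilon\sigma(v)\\
&-\delta\,\sigma(\partial_v\bar V_0/\epsilon').
\end{align*}
The last term does not increase $\bar V_0$. Together with a disturbance $|d_0|\le\delta$, it contributes at most $\delta\epsilon'$ to the derivative. For small $\epsilon'>0$, therefore, $\bar V_0$ is a navigation function for the bound $\delta$. Also $\bar F_0\cdot\e>0$, and $\bar F_0$ is allowed.

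In the remaining nominal steps we use Definition \ref{def:nav} with disturbance bound zero. Suppose that $\bar F_j$ and $\bar V_j$ are defined on $X_j^\circ$, with $\bar F_j$ allowed and $\bar F_j\cdot y_j>0$. Let $\bar a$ be the $\zeta$ coordinate of the direction of $\bar F_j$. By a partition of unity, choose $\bar T_j(x,y)>0$ for $y\ne-y_j$ so that $\bar T_jy$ is allowed and $\bar T_j=|\bar F_j|$ where $\zeta=\bar a$. By Lemma \ref{lem:back},
\[
\bar W_j(x,y)=\bar V_j+|\zeta-\bar a|^2
\]
is a navigation function for the force $\bar T_jy$ and the input $\dot y$. Let $\bar w_j$ be adapted to it.

If $j<n$, put $\bar V_{j+1}=\bar W_j+|\dot y-\bar w_j|^2$ and choose an adapted $\nabla_{\dot y}\dot y$. Lemma \ref{lem:rod} then gives $\bar F_{j+1}$ with the required properties. If $j=n$, let $\bar\Omega$ be the angular velocity that gives $\dot z=\bar w_n$ and $\dot\tau=-\tau$. Put $f=\bar T_n$, and choose $\mu$ adapted to $\bar W_n+\tau^2+|\omega-\bar\Omega|^2$.

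This is the \emph{nominal law}. It stabilizes the reference motion with heading zero on
\[
\mathcal O=\{y_j\ne-y_{j-1}\ (1\le j\le n+1),\ \psi\ne\pi\},
\]
an open set with null complement. At stage $j$ we write, for $c>0$,
\[
N_c=\{\bar V_j+\tau^2\le c\},\quad N_c^+=\{\bar W_j+\tau^2\le c\}.
\]
These are compact subsets of $P$ and $Y$ respectively.

\medskip\noindent\emph{The global step.}
The next definition lists what we carry from one stage to the next.

\begin{definition}
A \emph{design} on a stage is a smooth allowed force $F$ on $P$ with $F\cdot\nu>0$, together with a navigation function $V$ for the resulting system, whose input is the yaw rate. Each critical point must lie over $X^\circ$, have a heading independent of $\rho$, and have a neighbourhood on which $\partial_\psi F=0$.
\end{definition}

Condition (N3) restricts $F$ only where $\partial_\psi V=0$. Elsewhere the yaw rate can make $\dot V$ negative for any force.

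\begin{lemma}\label{lem:dir}
Let $(F,V)$ be a design. There are a smooth $T>0$ on $Y$ with $Ty$ allowed, and a navigation function $W$ for the system with force $Ty$ and input $\Omega$, where $\dot Q=Q\hat\Omega$, with the following properties.
\begin{itemize}
\item[(i)] Each critical point $\xi_i$ of $V$ gives two critical points of $W$, and $W$ has no others. Both have the same $x$ as $\xi_i$, force $Ty=F(\xi_i)$, and constant headings. Their indices exceed that of $\xi_i$ by $0$ and $2$.
\item[(ii)] Near these points, $T$ and the value of $\dot y$ under a feedback for (N2) do not depend on the heading.
\item[(iii)] At stage $j$ of the chain, if $(F,V)=(\bar F_j,\bar V_j+\tau^2)$ on $N_{9c+1}$, we may take $(T,W)=(\bar T_j,\bar W_j+\tau^2)$ on $N_c^+$.
\end{itemize}
\end{lemma}

\proof
Put $L=2\sqrt c+1$. When (iii) is not required, take $L=1$ and read the nominal sets as empty.

\emph{Step 1: a second navigation function for the same force.}
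We build a compactly supported vector field on $P$ tangent to the circles. On $N_{9c+1}$ it is $2\sqrt c\,\partial_\tau$ times a cutoff that equals one on $N_{9c}$ and is supported in the interior of $N_{9c+1}$. Near each critical point outside $N_{9c+1}$ it is a small positive multiple of $\partial_\psi$ times a cutoff equal to one near that point. We take the supports disjoint and contained in $\{\partial_\psi F=0\}$. Let $\Phi$ be the time-one map. Then $F\circ\Phi=F$. Put
\[
V^a=V,\qquad V^b=V\circ\Phi .
\]
Since the yaw rate is free, $\Phi$ maps undisturbed trajectories to undisturbed trajectories. Thus $V^b$ satisfies (N1) and (N2). At a point $\xi$ with $\partial_\psi V^b=0$, the derivative of $V^b$ equals that of $V$ at $\Phi(\xi)$, for every $d$. So (N3) holds too.

The critical points of $V^b$ are those of $V^a$ with their headings changed by nonzero constants. The two critical sets are disjoint, and $\partial_\psi F=0$ near both. The flow takes $N_c$ through points of $N_{9c}$ only. Hence $V^b=\bar V_j+(\tau+2\sqrt c)^2$ on $N_c$, and
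\begin{equation}\label{eq:free}
\partial_\psi V^b\ne0\quad\text{on }N_c .
\end{equation}

\emph{Step 2: two directions that never coincide.}
Let $a_0(\xi)$ be the coordinate of the direction of $F$, so that $|a_0|<1$. By a partition of unity, choose allowed forces $F_s$, smooth in $(\xi,s)\in P\times\bR$, such that $F_0=F$ and the direction of $F_s$ has coordinate $a_0+s$.

The inequalities in (N3) are strict. So for each of $V^a$ and $V^b$ there is a positive continuous function on its noncritical set, its \emph{margin}, such that (N3) holds at $\xi$ for $F_s$ whenever $|s|$ is at most the margin at $\xi$. The exceptional compact set can be taken independent of $s$.

Let $\mathcal U$ be a neighbourhood of the critical set of $V^b$ whose closure is compact and misses both $N_c$ and the critical set of $V^a$. Choose two smooth functions.
\begin{itemize}
\item The function $s_b:P\to[0,L]$ vanishes near the critical set of $V^b$, is positive outside $\mathcal U$, and equals $L$ on $N_c$. It is below the margin of $V^b$ at noncritical points with $\partial_\psi V^b=0$. These conditions are compatible by \eqref{eq:free}.
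\item The function $s_a:P\to[0,1]$ is positive on $\overline{\mathcal U}$. Its support is compact and misses $N_c$ and the critical set of $V^a$. It is below the margin of $V^a$, and $|a_0-s_a|<1$.
\end{itemize}
Put
\[
a=a_0-s_a,\quad b=a_0+s_b,\quad F^a=F_{-s_a},\quad F^b=F_{s_b}.
\]
Then $V^a$ and $V^b$ are navigation functions for $F^a$ and $F^b$ respectively, and each of these forces equals $F$ near the corresponding critical set. The difference $b-a$ is real, with $0<b-a\le L+1$ on $P$ and $b-a=L$ on $N_c$.

\emph{Step 3: an error function on the sphere.}
Fix a smooth function $\phi$ on $\bC\cup\{\infty\}$, equal to $|\zeta|^2$ for $|\zeta|\le L/2$, whose only other critical point is a nondegenerate maximum at $L$. To obtain one, take a radial function and move its maximum by a diffeomorphism supported outside the disc. Then
\[
L^2/4<\phi(\infty)<\phi(L).
\]
Let $\chi$ be a compactly supported cutoff on $\bC$, equal to one for $|\zeta|\le L+2$. Let $S_1$ and $S_2$ be the time-one maps of the vector fields
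\[
-a\,\chi(\zeta)\qquad\text{and}\qquad\log\Big(\frac{L}{b-a}\Big)\chi(\zeta)\,\zeta .
\]
They depend smoothly on $\xi$, and $S_2\circ S_1$ sends $a$ to $0$ and $b$ to $L$. Put $h=\phi\circ S_2\circ S_1$. For fixed $\xi$, the only critical points of $h$ are a nondegenerate minimum at $a$ and a nondegenerate maximum at $b$. Their values are $0$ and $\phi(L)$. Outside a fixed disc $h=\phi(\zeta)$, so $h$ extends smoothly to $Y$.

\emph{Step 4: the navigation function.}
The variable $\xi$ is undefined at $\zeta=\infty$, so near that set we pass through a function of $x$ alone. The circles are compact, so there is a smooth $U(x)\ge V^a$. As $V^b$ is proper, we may compose it with a smooth unbounded function of positive derivative and assume that $V^b\ge U$. It remains a navigation function.

Let $\chi_1$ and $\chi_2$ be smooth nondecreasing functions that rise from $0$ to $1$ on compact subintervals of $(L^2/4,\phi(\infty))$ and $(\phi(\infty),\phi(L))$ respectively. Define
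\begin{equation}\label{eq:W}
\begin{aligned}
W={}&h+V^a+\chi_1(h)(U-V^a)\\
&+\chi_2(h)(V^b-U).
\end{aligned}
\end{equation}
Near $\zeta=\infty$ we have $W=\phi(\zeta)+U(x)$. This is smooth, and its derivative in $Q$ is nonzero because $Q\mapsto Q^\top\nu$ is a submersion. For finite $\zeta$,
\[
\partial_\zeta W=\big[1+\chi_1'(U-V^a)+\chi_2'(V^b-U)\big]\partial_\zeta h ,
\]
and the bracket is at least one. Hence, off the two \emph{branches} $\zeta=a$ and $\zeta=b$, the input $\Omega$ makes $\dot W$ as negative as we wish. Near the branches $W$ equals $V^a+h$ and $V^b+h$ respectively. Also $W$ is at least the minimum of $V^a$ on the circle over $x$, so it is proper. On $N_c^+$ we have $S_2=\mathrm{id}$ and $h=|\zeta-\bar a|^2<L^2/4$, so $W=\bar W_j+\tau^2$.

\emph{Step 5: the magnitude of the force.}
The branches are disjoint closed submanifolds. We require that $Ty$ be allowed everywhere, and equal to $F^a$ and $F^b$ on the respective branches. These conditions are convex in $T$. Locally they are met by $|F^a(\xi)|$ or $|F^b(\xi)|$ near a branch, and by constants elsewhere. Near $N_c^+$, which misses the second branch, they are met by $\bar T_j$. Patch these choices, using only $\bar T_j$ near $N_c^+$ and only $|F(\xi)|$ near the critical points outside it.

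The input $\Omega$ is equivalent to the pair formed by the yaw rate of $\xi$ and $\dot\zeta$. Lemma \ref{lem:back} applies near the branches with $\eta=\zeta-a$ and $\eta=\zeta-b$. It shows that $W$ is a navigation function and gives (i). We have also obtained (iii).

Near a critical point we may apply that lemma with $e^{\mathrm i\psi}\eta$ in place of $\eta$. This coordinate and $T$ are locally functions of $(x,y)$. The local feedback of that lemma therefore prescribes $\dot y$ as a function of $(x,y)$, which proves (ii).
\endproof

\subsection{Main Result}

States are written in the coordinates $(x_n,R,\omega)$.

\begin{theorem}\label{th:main}
Consider \eqref{eq:chain}--\eqref{eq:att} with $n\ge1$ under Assumptions \ref{as:in} and \ref{as:ref}. Let $0\le\delta<g_0$, and let $K_0\subset\mathcal O$ be compact. There is an everywhere defined smooth feedback $(f,\mu)$, depending only on the state and finitely many derivatives of $r$, which has $f>0$ and equals the nominal law on $K_0$, with the following property.

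There are $\lambda,\gamma>0$, and for every compact set $K$ of states a constant $C_K$, such that for every reference and every initial state in $K$:
\begin{itemize}
\item[(a)] If $d=0$, then $E(t)=O(e^{-\lambda t})$, with an implied constant that depends on the solution. For $0<\varepsilon\le\frac12$, the total time with $E\ge\varepsilon$ is at most $C_K\log(1/\varepsilon)$.
\item[(b)] If $|d|\le\delta$, the solution exists for all $t\ge0$ and is bounded, $E\le C_K$, and
\begin{gather*}
\int_0^tE^2\le C_K+\gamma^2\int_0^t|d|^2,\\
\limsup_{t\to\infty}E\le\gamma\limsup_{t\to\infty}|d| .
\end{gather*}
\item[(c)] If any perturbation $\tilde d$ with $|\tilde d|\le1/C_K$ is added to the closed-loop vector field, (b) holds with $|d|+|\tilde d|$ on the right-hand sides.
\end{itemize}
\end{theorem}

\proof
We prove the following claim by induction on $j\le n$. For every $c>0$, stage $j$ has a design that equals $(\bar F_j,\bar V_j+\tau^2)$ on $N_c$ and has $2^{j+1}$ critical points, all over $x_j^*$ and exactly one of index zero.

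At stage $0$ we have $P=\bR^6\times S^1$. Take $F=\bar F_0$ and $V=\bar V_0+\theta(\psi)$. Here $\theta=\tau^2$ where $\tau^2\le c$, and the only other critical point of $\theta$ is a nondegenerate maximum at $\pi$. The feedback $\dot\psi=-\theta'(\psi)$ is adapted.

Assume the claim at stage $j$, and apply Lemma \ref{lem:dir} with $c+2$ in place of $c$. By Lemma \ref{lem:glue}, choose an adapted feedback $\Omega_d$ that gives $\dot y=\bar w_j$ and $\dot\tau=-\tau$ on $N_{c+1}^+$, and is as in Lemma \ref{lem:dir}(ii) near the other critical points. Let $w$ be the value of $\dot y$ that it prescribes.

Each critical family moves as a solution with $x_j=x_j^*$. Summing \eqref{eq:chain} over the masses $0,\dots,j$ shows that this motion determines the force. So at every critical point of $W$ we have $Ty=F_j^*$, and hence $y=y_{j+1}^*$ and $w=\dot y_{j+1}^*$.

Suppose that $j<n$. The circle bundle of stage $j+1$ is $Y\times\bC$, with fibre coordinate $\eta$ formed from the first two components of $Q^\top(\dot y-w)$. Keep the compression $T$, and use $\nabla_{\dot y}\dot y$ and the yaw rate as inputs. By Lemma \ref{lem:back}, the proper function
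\[
V^+=W+|\dot y-w|^2
\]
is a navigation function. Its $2^{j+2}$ critical points lie over $x_{j+1}^*$, have constant headings, and have the same indices as those of $W$.

Choose an adapted feedback that is nominal on the set $N_c$ of stage $j+1$. Near the other critical points use the local feedback of Lemma \ref{lem:back} for the coordinate $e^{\mathrm i\psi}\eta$, which depends there only on $x_{j+1}$. Near every critical point, both $T$ and $\nabla_{\dot y}\dot y$ are then independent of the heading. Lemma \ref{lem:rod} turns them into an allowed force $F^+$ with $F^+\cdot y_{j+1}>0$. The pair $(F^+,V^+)$ is the required design, and the claim follows.

For $j=n$, put $Q=R$ and $f=T>0$. The moment makes $\dot\omega$ a free input. By Lemma \ref{lem:back},
\begin{equation}\label{eq:final}
\mathcal V=W+|\omega-\Omega_d|^2
\end{equation}
is a navigation function for the full system. It has $2^{n+2}$ critical points, and $x_{n+1}=x_{n+1}^*$ at each of them. For large $c$ we can choose an adapted $\mu$ so that $(f,\mu)$ is nominal on $K_0$. Embed the state space by $(x_{n+1},R,\omega)$. Then $E\le D$, and Lemma \ref{lem:loop} gives (a)--(c).
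\endproof

\begin{remark}
Part (b) covers disturbances chosen with full knowledge of the state. Part (c) covers small measurement noise and small parameter errors, since on a compact set they change the vector field by a proportional amount.
\end{remark}

\begin{remark}
The proof uses the fact that the payload is on top. For a rod in compression, the term $l|\dot y|^2$ in Lemma \ref{lem:rod} helps to keep the next force away from zero. For a rod in tension it works in the opposite sense, and the theorem makes no claim about a hanging target.
\end{remark}

Lemma \ref{lem:dir} also applies to systems other than the chain. The next result says that the attitude loop of a hierarchical design need not add any unwanted limit.

\begin{theorem}\label{th:lift}
Let $\dot x=G(x,F)$ be a smooth system on a manifold. Let $F(x)$ be a smooth feedback with $|F|$ in an open interval $J\subset(0,\infty)$. Suppose that there is a smooth proper Morse function $V_0\ge0$, with finitely many critical points $\bar x_i$, such that in closed loop $\dot V_0<0$ off these points and $\dot V_0\le-k|x-\bar x_i|^2$ near them, with $k>0$.

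Then the system $\dot x=G(x,fR\e)$, together with \eqref{eq:att} for $d_\omega=0$, has a smooth static feedback with $f\in J$ under which every solution converges exponentially to an equilibrium with $x=\bar x_i$ for some $i$. In particular, if $V_0$ has one critical point, $x$ converges to it from every initial state.
\end{theorem}

\proof
The local inequality and the nondegenerate Hessian imply that each $\bar x_i$ is an equilibrium. Take $\delta=0$ and $\nu=F/|F|$, and allow the forces with norm in $J$. Let $X^\circ$ be a union of disjoint balls about the $\bar x_i$, with any smooth frame $B$. Let $\chi$ be a cutoff, compactly supported in $X^\circ$ and equal to one near the $\bar x_i$. Put
\[
V=V_0+\epsilon\chi(x)(1-\cos\psi),
\]
and use $\dot\psi=-\sin\psi$ over $X^\circ$. The derivative $\dot V_0$ is uniformly negative on the support of $\mathrm d\chi$. So $(F,V)$ is a design for small $\epsilon>0$, with critical points $x=\bar x_i$, $\psi\in\{0,\pi\}$. Apply Lemma \ref{lem:dir}, form \eqref{eq:final}, and use Lemma \ref{lem:loop}.
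\endproof

\subsection{Zero Dynamics}

The error $E$ does not measure the heading or its rate. We now describe the heading, and record what the classical obstruction \cite{bb} still forbids.

\begin{proposition}\label{pr:zero}
Let $d=0$. Under the feedback constructed for Theorem \ref{th:main}, the heading of every solution is eventually defined and converges to one of $2^{n+2}$ constants. For each reference, the limit is $0$ for almost every initial state, and the motion with heading $0$ is locally exponentially stable. The other constants can be placed as close to $\pi$ as desired.

For constant $r$, the following statements hold for any smooth static feedback whose solutions exist for all $t\ge0$.
\begin{itemize}
\item[(i)] $E$ does not tend to zero uniformly on compact sets of initial states.
\item[(ii)] If $x_{n+1}$ obeys a closed equation, free of the heading and the yaw rate, for which $x_{n+1}^*$ is a stable equilibrium, then $E\not\to0$ along some solution.
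\end{itemize}
Finally, every navigation function for the full system has at least $2^{n+2}$ critical points.
\end{proposition}

\proof
The only minimum of \eqref{eq:final} is the nominal one. The statements on convergence and stability follow from Lemma \ref{lem:loop} and (N2). The other critical points project outside $N_c^+$ and have $\bar W_n=0$. So they have $\psi=\pi$ or $\tau^2>c$, and $c$ is arbitrary.

For (i), let $y_1(0)$ range over $S^2$, with zero velocities and the other coordinates fixed. The map $y_1(0)\mapsto y_1(t)$ is homotopic to the identity and hence onto. Thus at each time one of these solutions has $y_1=-\e$. In (ii), stability and convergence of all solutions would give uniform convergence on compact sets, contrary to (i).

The state space deformation retracts onto $(S^2)^n\times SO(3)$, whose Betti numbers modulo $2$ add up to $2^{n+2}$. The last statement follows from the Morse inequalities \cite{milnor}.
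\endproof

In particular, Theorem \ref{th:main} does not assert Lyapunov stability of the set $\{E=0\}$. A solution may perform the task for a long time with the vehicle facing backwards, and then make a further swing. Part (a) of the theorem bounds the total duration of such swings, but not the times at which they occur.

\section{An Example}

We report no simulations. Consider the parameters of \cite{nbm}: $n=1$, $m_0=0.1$ kg, $m_1=0.4$ kg and $l_1=0.5$ m, with a constant reference. Start at rest with $R=I$ and $y_1=-\e$.

At this state the law of \cite{nbm} commands the thrust axis $\e$, which the vehicle already has, and the pendulum hangs forever. More generally, suppose that a locally Lipschitz closed loop has an equilibrium with the pendulum hanging. A solution that starts at distance $s$ from it needs a time of order at least $\log(1/s)$ to leave. The integral $\int_0^\infty E^2$ is then unbounded near that equilibrium, even after a null set is removed.

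In Theorem \ref{th:main} we may take $g_0=g$ and any $\delta<g$. The pendulum swings up from the state above, and without disturbances $\int_0^\infty E^2$ is bounded on every compact set of initial states. The closed loop has eight equilibria. By Lemma \ref{lem:dir}(i), their indices are counted by $(1+t)(1+t^2)^2$, so they are $0,1,2,2,3,3,4,5$. At each of them the payload is at its target, the pendulum is upright and the quadrotor is level.

\section{Conclusion}

For an ideal chain of spherical pendulums on a quadrotor with positive unsaturated thrust and unconstrained moment, a smooth memoryless feedback achieves swing-up and tracking from every initial state. The references are those of Assumption \ref{as:ref}, and the error has finite gains for disturbances with a given bound below $g_0$. All the saddles required by topology lie on the desired motion and differ only in heading.

The construction uses partitions of unity, and we have not estimated the gains or the size of the inputs. In particular, the individual rotor thrusts that realize $(f,\mu)$ need not be positive. Whether convergence from every initial state survives prescribed rotor limits is not settled here.

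\end{document}
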